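# On the Limits of Lookahead in Smooth Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead wraps around an optimizer and can turn its oscillations into convergence. Ha and Kim (2022) explained this effect near a stationary point through the eigenvalues of the base dynamics. We determine how far it extends globally. Call a base dynamics *M-stable* if no two of its trajectories ever separate by more than a factor M. We prove that black-box stabilization has a sharp threshold at M = π/2. Below it, Lookahead with averaged slow weights, a random period and a random rate finds an ε-stationary point from any initialization in poly(1/ε) steps, independently of the dimension. Above it, no algorithm has any dimension-free guarantee, even at constant accuracy. This impossibility holds for smooth two-player games in which gradient descent converges to a unique Nash equilibrium.

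## 1 INTRODUCTION

Gradient methods in games often cycle around an equilibrium without approaching it. Lookahead (Zhang et al., 2019) is an appealing remedy because it treats the optimizer as a black box: it takes several forward steps and then interpolates backward. Chavdarova et al. (2021) found that it substantially improves GAN training.

Ha and Kim (2022) showed that this mechanism applies to arbitrary base dynamics. In particular, if the Jacobian at a stationary point has spectral radius one, then every non-resonant period makes Lookahead locally convergent. They asked whether their local results have global counterparts, with GANs in mind.

We study the global version of this marginally stable case. We assume only that the base dynamics never amplifies a perturbation by more than a factor $M$. The case $M=1$ is the classical theory of nonexpansive maps. For $M>1$, single steps may expand distances, and interpolating between iterates may destroy stability. To our knowledge, no dimension-free complexity bound was known for this class at any fixed $M>1$. Our contributions are the following.

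- We show that a random backward step multiplies the variance of a trajectory by at most about $(2M/\pi)^2$. For every $M<\pi/2$, this gives a global, dimension-free polynomial guarantee.
- We prove that no other wrapper has a larger range. For every $M>\pi/2$, there are games on which every randomized algorithm needs a number of queries that grows polynomially with the dimension, at constant accuracy.
- For this purpose we construct, for every $M>\pi/2$, an $M$-stable map of Hilbert space with bounded orbits and no approximate fixed points.

Table 1 summarizes the results. All proofs are in Appendices B and C.

**Table 1: Results of this work.** Here $D$ is the initial distance to a stationary point, and $L$ is the Lipschitz constant of the gradient field.

| Base dynamics | Method | Steps to accuracy $\varepsilon$ | Reference |
|---|---|---|---|
| $M<\pi/2$ | Averaged Lookahead | $\mathrm{poly}(D/\varepsilon)$ | Theorem 2 |
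| $M<\pi/2$, error bound | Averaged Lookahead | $O(\log(D/\varepsilon))$ | Corollary 3 |
| $M\to1$ | Full backward steps | $O((D/\varepsilon)^{p})$ with $p\to1$ | Proposition 4 |
| Gradient flow, $M<\pi/2$ | Averaged Lookahead over GD | $\mathrm{poly}(LD/\varepsilon)$ | Corollary 5 |
| $M>\pi/2$ | Any | No dimension-free bound | Theorem 7 |

## 2 PRELIMINARIES

### 2.1 Smooth Game Optimization

In a smooth game, player $i$ controls a block $x_i$ of $x\in\mathbb R^d$ and minimizes a smooth cost $f_i(x)$. The *gradient field* is $v(x)=(\nabla_{x_i}f_i(x))_i$. A *base dynamics* is a self-map $F$ of a closed convex set in $\mathbb R^d$, such as simultaneous gradient descent (GD), $F(x)=x-\eta v(x)$. We call its fixed points *stationary* and measure accuracy by the residual $\|F(x)-x\|$.

**Definition 1 (Stable dynamics).** *A map $F$ is $M$-stable if $\|F^k(x)-F^k(y)\|\le M\|x-y\|$ for all $x,y$ and all $k\ge0$.*

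Our methods commute with linear changes of coordinates, so any Euclidean norm may be used here, and the method need not know which.

**Example 1 (Bilinear games).** On $\min_{x_1}\max_{x_2}x_1^\top Ax_2$, alternating GD preserves $\|x_1\|^2+\|x_2\|^2-\eta x_1^\top Ax_2$. For $\eta\|A\|<2$, it is 1-stable in the corresponding norm.

**Example 2 (Hidden geometry).** A map is $M$-stable exactly when it is nonexpansive for some metric lying between $\|x-y\|$ and $M\|x-y\|$. Indeed, $\sup_k\|F^k(x)-F^k(y)\|$ is such a metric. For instance, if $S$ is nonexpansive and $h-\mathrm{id}$ is $\frac15$-Lipschitz, then $h^{-1}\circ S\circ h$ is $\frac32$-stable. Its Jacobian can have real eigenvalues above one, so it need not be nonexpansive in any norm.

**Lookahead** with period $k$ and rate $\alpha$ is the update

$$x^+=(1-\alpha)x+\alpha F^k(x).\tag{1}$$

**Averaged Lookahead** steps back toward the mean of the fast weights. Fix an integer $q\ge16$. A *round* with horizon $n=qm$ is

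$$x^+=(1-\alpha)\bar x+\alpha F^k(x),\qquad \bar x=\frac1n\sum_{j<n}F^j(x),\tag{2}$$

where $k$ is uniform on $\{0,\dots,n-m-1\}$ and $\alpha$ is independently uniform on $(0,1)$. The *$J$-round schedule* starts from $x^{(0)}$ and obtains $x^{(t+1)}$ from $x^{(t)}$ with horizon $n_t=2q^{J-t}$, for $0\le t<J$. Each player can apply (2) to its own iterates, sharing only the pair $(k,\alpha)$ with the others.

### 2.2 Related Work

**Lookahead and nonmonotone games.** Pethick et al. (2023) proved global convergence of Lookahead for quasi-nonexpansive base optimizers and for certain cohypomonotone games. Sanyal et al. (2026) studied its hyperparameters in monotone games. Other dimension-free guarantees assume a weak Minty or cohypomonotone condition (Alacaoglu et al., 2024), or controlled one-step expansion (Diakonikolas, 2025). For nonexpansive maps, the optimal complexity is $\Theta(D/\varepsilon)$ (Lieder, 2021; Park and Ryu, 2022). Without structure, fixed-point and min-max problems need exponentially many queries (Hirsch et al., 1989; Bernasconi et al., 2026).

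**Uniformly Lipschitz maps.** Definition 1 is due to Goebel and Kirk (1973). On bounded closed convex subsets of Hilbert space, Lifshitz (1975) proved that fixed points exist for $M<\sqrt2$, and Baillon (1979) gave a map without fixed points at $M=\pi/2$. Two recent preprints close this gap at $\pi/2$ (Ma, 2026; arXiv:2612.23254). They work with Banach limits and with the variance of invariant means.

These preprints are the closest work to Section 3. The constant $\pi/2$ and the idea of decreasing the variance of an orbit belong to that literature. Proposition 1 should be read as a finite-horizon, algorithmic counterpart of it.

The existence threshold does not determine the computational one. Baillon's map has approximate fixed points, which can be found by averaging and renormalizing. The standard stable maps *without* approximate fixed points come from Lipschitz retractions of the ball onto the sphere (Benyamini and Sternfeld, 1983), whose constants are at least $\pi$. Section 5 closes this second gap. It combines Baillon's quarter circle with a vector field in the style of Lin and Sternfeld (1985), and it uses the random rotation technique of Woodworth and Srebro (2016) and Carmon et al. (2020).

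## 3 THE VARIANCE CONTRACTION

Far from a stationary point, we replace the spectral radius by the *spread* of a trajectory,

$$\sigma_n(x)=\Big(\frac1n\sum_{j<n}\|F^j(x)-\bar x\|^2\Big)^{1/2}.$$

The residual at $x$ equals $2\sigma_2(x)$.

**Proposition 1 (Variance contraction).** *Let $F$ be $M$-stable with $M\le\pi/2$. A round with horizon $n=qm$ satisfies*

$$\big(\mathbb E\,\sigma_m(x^+)^2\big)^{1/2}\le\Big(\frac{2M}{\pi}+\frac2{\sqrt q}\Big)\sigma_n(x).$$

The reason is geometric. As $\alpha$ varies, the centered future trajectory of $x^+$ traces a curve of length at most about $M\sigma_n(x)$. At $\alpha=0$ this trajectory does not depend on $k$. At $\alpha=1$ it is the old trajectory with a random phase. The two ends are therefore almost orthogonal, and a curve shorter than a quarter circle must cut inward to join them.

**Theorem 2 (Global stabilization).** *Let $F$ be $M$-stable with $M<\pi/2$, and let $\|x^{(0)}-x^*\|\le D$ for some stationary point $x^*$. For $0<\varepsilon\le D$, put*

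$$\Delta=1-\frac{2M}\pi,\qquad q=\Big\lceil\frac{16}{\Delta^2}\Big\rceil,\qquad J=\Big\lceil\frac2\Delta\log\frac{\pi D}\varepsilon\Big\rceil,\qquad p=\frac{2\log q}\Delta.$$

*Then the $J$-round schedule uses at most $4q(\pi D/\varepsilon)^p$ forward steps, and*

$$\mathbb E\|F(x^{(J)})-x^{(J)}\|^2\le\varepsilon^2.$$

The theorem needs no differentiability and no condition on eigenvalues. It also gives a linear rate under an error bound, and a guarantee for the original rule (1).

**Corollary 3 (Linear rate and the original rule).**

1. *In Theorem 2, suppose also that $\|F(x)-x\|\ge\mu\,\mathrm{dist}(x,\mathrm{Fix}\,F)$ for all $x$ and some $\mu\in(0,1]$. Then every repetition of a schedule with at most $4q(2\pi/\mu)^p$ steps divides the expected squared distance to $\mathrm{Fix}\,F$ by at least four.*
2. *If $M<\pi/(2\sqrt2)$, then Theorem 2 holds with $\Delta=1-2\sqrt2M/\pi$ for a method that uses only base steps and updates of the form (1).*

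The degree $p$ in Theorem 2 is large and has not been optimized. Near $M=1$, backward steps with $\alpha=0$ almost recover the optimal degree for nonexpansive maps.

**Proposition 4 (Nearly nonexpansive dynamics).** *In the setting of Theorem 2, suppose that $M^2\le1+q^{-2}$ for some integer $q\ge7$. Then restarting from the mean of a randomly placed window achieves the same accuracy within*

$$4q(q+2)\,(3D/\varepsilon)^{\log q/\log(q/6)}$$

*forward steps.*

## 4 GAMES WITH STABLE GRADIENT FLOWS

Simultaneous GD diverges on bilinear games, so it is not $M$-stable there. It suffices, however, that its continuous-time limit be stable. Let $\phi_t$ denote the flow of $\dot x=-v(x)$.

**Corollary 5 (Stabilization of GD).** *Let $v$ be $L$-Lipschitz on $\mathbb R^d$, with a zero within distance $D$ of $x^{(0)}$. Suppose that $\phi_t$ is $M$-Lipschitz for every $t\ge0$, where $M<\pi/2$. For $0<\varepsilon\le LD$, Averaged Lookahead over blocks of GD steps finds $x$ with $\mathbb E\|v(x)\|^2\le\varepsilon^2$ in $\mathrm{poly}(LD/\varepsilon)$ gradient evaluations. The polynomial depends only on $M$.*

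Monotone games are exactly the case $M=1$. The corollary also covers every game whose gradient flow is nonexpansive in an unknown, position-dependent Riemannian metric $P(x)$ with $I\preceq P(x)\preceq\chi I$ and $\chi<\pi^2/4$.

## 5 THE STABILIZATION BARRIER

Could momentum, extrapolation or adaptive tuning go beyond $\pi/2$? We show that nothing can. The first step is an infinite-dimensional example.

**Theorem 6 (No approximate fixed points).** *For every $M>\pi/2$, there is an $M$-stable self-map $T$ of a separable Hilbert space such that every orbit is bounded and $\inf_x\|T(x)-x\|>0$.*

Baillon's map sends the ball to the sphere along quarter circles, and it acts on the sphere as a shift. Its approximate fixed points are the slowly varying unit sequences. We instead eject points from a neighborhood of *all* slowly varying sequences.

This creates a topological difficulty. The entry inserted by the ejection must differ from the entries that follow it, and choosing it continuously requires a map with a large Lipschitz constant. We apply that map only to a long average of entries. The average predicts the first entry of a slowly varying sequence, yet it has an arbitrarily small operator norm. The large constant is absorbed, and only $\pi/2$ remains.

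The construction survives truncation to finite dimension, where it hides an equilibrium.

**Theorem 7 (Impossibility above the threshold).** *For every $M>\pi/2$, there are $\varepsilon_M,c_M>0$ with the following property. For every $N\ge1$, there is a distribution over two-player games with $C^\infty$ costs, in dimension at most $c_MN^{10}$, such that in every game of its support:*

- *each cost is a 1-strongly convex quadratic in the player's own strategy, and $v$ is 3-Lipschitz;*
- *there is a unique Nash equilibrium, and its norm is $\sqrt2$;*
- *GD with $\eta=1$ is $M$-stable and reaches the equilibrium from every point within $c_MN$ steps.*

*Nevertheless, every randomized algorithm that makes at most $N$ queries returns a point with $\|v(x)\|>\varepsilon_M$ with probability at least $0.99$. Each query may reveal both costs and all their derivatives at an arbitrary point.*

In these games, $\frac12\|v(x)\|^2$ is the players' total gain from unilateral deviations. Theorem 7 therefore rules out finding an approximate Nash equilibrium. It also shows that no algorithm beats the unwrapped base dynamics on these games by more than a constant factor.

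## 6 CONCLUSION

For stable base dynamics, dimension-free stabilization is possible below $M=\pi/2$ and impossible above it. A randomized form of Lookahead covers the whole range below the threshold. We have not settled the endpoint $M=\pi/2$, the optimal polynomial degree, or the exact threshold of the original rule (1). Our lower bound uses general-sum games in discrete time, so zero-sum games or gradient flows could allow a larger range. We make no claim that GAN training is $M$-stable.

---

# Supplementary Material

## A NOTATION

We write $t_+=\max\{t,0\}$, and $P_C$ for the projection onto a closed convex set $C$. The standard basis of $\ell^2$ is $e_1,e_2,\dots$, and $\mathbb R^j$ is identified with the span of its first $j$ vectors. Logarithms are natural.

## B USEFUL FACTS

### B.1 Wirtinger's Inequality

**Lemma B.1** (Hardy et al., 1952). *If $Z$ is a Lipschitz curve from $[0,1]$ to a Euclidean space with $Z(0)=0$ or $Z(1)=0$, then $\int_0^1\|Z\|^2\le\frac4{\pi^2}\int_0^1\|Z'\|^2$.*

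### B.2 Ejection from a Convex Set

Let $C$ be a nonempty closed convex subset of a Hilbert space, let $r(x)=\mathrm{dist}(x,C)$, and fix $r_0\in(0,1)$. Define

$$(a(r),s(r))=\begin{cases}\big(\cos\frac{\pi r}{2r_0},\ \sin\frac{\pi r}{2r_0}\big),&r\le r_0,\\[2pt] \big(0,\ \max\{1,r\}\big),&r\ge r_0.\end{cases}$$

Write $x=P_Cx+r(x)\nu$ with $\|\nu\|=1$, where $\nu$ is arbitrary if $x\in C$, and set

$$\Phi(x)=P_Cx+s(r(x))\,\nu.$$

Moving along a normal ray does not change the projection, so $r(\Phi(x))=s(r(x))$. Also, $\|\Phi(x)-x\|\le(1-r(x))_+$ and $a^2+s^2\ge1$.

**Lemma B.2.** *The map $x\mapsto(a(r(x)),\Phi(x))$ is $\frac\pi{2r_0}$-Lipschitz. For $\varrho\in[r_0,1]$, it is $\frac1\varrho$-Lipschitz on $\{r\ge\varrho\}$.*

*Proof.* Take two points $x,x'$, and mark the quantities belonging to $x'$ with primes. Let $e=P_Cx-P_Cx'$. Then

$$\|x-x'\|^2=\|e\|^2+2r\langle e,\nu\rangle+2r'\langle -e,\nu'\rangle+rr'\|\nu-\nu'\|^2+(r-r')^2.$$

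All five terms are nonnegative, by the variational inequality for projections. The squared distance between the images is

$$\|e\|^2+2s\langle e,\nu\rangle+2s'\langle -e,\nu'\rangle+ss'\|\nu-\nu'\|^2+\big[(s-s')^2+(a-a')^2\big].$$

Let $\kappa\ge1$ be the claimed constant in either case. On the relevant range, $s(r)\le\kappa r$ and the curve $r\mapsto(a(r),s(r))$ is $\kappa$-Lipschitz. Each term of the second sum is therefore at most $\kappa^2$ times the corresponding term of the first. ∎

### B.3 An Almost Orthogonal Vector Field

The next lemma is a variant of the construction of Lin and Sternfeld (1985). We include a proof because we need to control supports.

**Lemma B.3.** *There is an absolute constant $\Lambda\ge1$ such that, for every $\delta>0$, some $(\Lambda/\delta)$-Lipschitz map $w:\ell^2\to\ell^2$ satisfies*

$$\|w(u)\|=1,\qquad|\langle w(u),u\rangle|\le\delta,\qquad w(\mathbb R^{2j})\subseteq\mathbb R^{2j+2}$$

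*for all $u\in\ell^2$ and $j\ge0$.*

*Proof.* Let $Q$ be the union over $j\ge1$ of the nonnegative quadrants spanned by $e_j,e_{j+1}$. Define

$$\Gamma(u)_j=\Big(u_j-\sup_{|i-j|\ge2}u_i\Big)_+.$$

The supremum is nonnegative, and two nonadjacent coordinates of $\Gamma(u)$ cannot both be positive. Thus $\Gamma$ maps $\ell^2$ into $Q$, fixes $Q$, and does not enlarge supports. It is 4-Lipschitz, because each coordinate is 2-Lipschitz and two images differ in at most four coordinates.

Let $\gamma:[0,\infty)\to Q$ be the piecewise linear path with $\gamma(j)=e_{j+1}$. Every nonzero $u\in Q$ is uniquely $t\gamma(\theta)$ with $t=\|u\|_1$. Put $\lambda=\min\{1,(\theta-1)_+\}$ and $g(0)=4e_1$, and define

$$g(t\gamma(\theta))=\begin{cases}4(1-\lambda t)\,\gamma(0),&0<t\le1,\\ 4(1-\lambda(2-t))\,\gamma\big((\theta-2)_+\big),&1\le t\le2,\\ 4\,\gamma\big((\theta-2+4\min\{t-2,1\})_+\big),&t\ge2.\end{cases}$$

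The formulas agree at $t=1$ and $t=2$. They define a map $g:Q\to Q$ with $\|g\|\le4$.

*The map $g$ is Lipschitz.* On each quadrant, $\lambda t$ is linear in $u$, and $(t,\theta)$ is uniformly Lipschitz on the part where $t\ge1$. So $g$ has a common Lipschitz constant on all quadrants. Any two points of $Q$ are joined within $Q$ by a path at most $\sqrt2$ times as long as their distance. For adjacent quadrants the path crosses the common ray, and for nonadjacent ones it passes through the origin.

*The map $g$ moves every point.* A fixed point with $t\ge2$ would have $t=4$, but there $g$ changes $\theta$ to $\theta+2$. For $t\le2$ and $\theta\le1$, the image has $\ell^1$ norm $4$. For $0<t\le2$ and $\theta>1$, the image is zero or has a smaller value of $\theta$.

Moreover, $\|g(u)-u\|$ is continuous, is 1-periodic in $\theta$ for $\theta\ge4$, and tends to infinity with $t$. By compactness, it is at least some $c_0>0$ on all of $Q$.

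Now let $V(u)=u-g(\Gamma(u))$. Since $\Gamma$ fixes $Q$,

$$c_0\le\|\Gamma(u)-\Gamma(g(\Gamma(u)))\|\le4\|V(u)\|.$$

Let $\Omega$ rotate each plane spanned by $e_{2j-1},e_{2j}$ through a right angle. Then $w_1=\Omega V/\|V\|$ is Lipschitz, has unit norm, and satisfies

$$|\langle w_1(u),u\rangle|=|\langle w_1(u),g(\Gamma(u))\rangle|\le4.$$

It maps $\mathbb R^{2j}$ into $\mathbb R^{2j+2}$, because $g$ increases $\theta$ by at most $2$. Take $w(u)=w_1(4u/\delta)$. ∎

## C OMITTED PROOFS

### C.1 The Variance Contraction

**Proof of Proposition 1.** Write $y_j=F^j(x)$, $\sigma=\sigma_n(x)$, $n'=n-m$ and $x_{k,\alpha}=(1-\alpha)\bar x+\alpha y_k$. Consider arrays of vectors indexed by $0\le k<n'$ and $0\le i<m$, with the root-mean-square norm. Define

$$Z_\alpha(k,i)=F^i(x_{k,\alpha})-\frac1m\sum_{i'<m}F^{i'}(x_{k,\alpha}).$$

Then $\mathbb E\,\sigma_m(x^+)^2=\int_0^1\|Z_\alpha\|^2d\alpha$. Centering is an orthogonal projection, so stability shows that $\alpha\mapsto Z_\alpha$ is Lipschitz with constant at most

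$$M\Big(\frac1{n'}\sum_{k<n'}\|y_k-\bar x\|^2\Big)^{1/2}\le M\sigma\sqrt{\frac q{q-1}}.\tag{3}$$

Let $P$ be the orthogonal projection that averages an array over $k$. We have the orthogonal decomposition

$$Z_\alpha-PZ_1=(I-P)Z_\alpha+P(Z_\alpha-Z_1).$$

The first term vanishes at $\alpha=0$, because $Z_0$ does not depend on $k$. The second vanishes at $\alpha=1$. Applying Lemma B.1 to each term and adding gives

$$\int_0^1\|Z_\alpha-PZ_1\|^2d\alpha\le\frac{4M^2}{\pi^2}\cdot\frac q{q-1}\,\sigma^2.$$

It remains to bound $PZ_1$. Its entries are the centered values of $B_i/n'$, where $B_i=\sum_{k<n'}y_{k+i}$. In the sum

$$B_i-B_0=\sum_{j<i}\big[(y_{n'+j}-\bar x)-(y_j-\bar x)\big],$$

the $2i\le2m$ indices are distinct and less than $n$. The Cauchy–Schwarz inequality gives $\|B_i-B_0\|\le\sqrt{2mn}\,\sigma$, so $\|PZ_1\|\le\sigma\sqrt{2q}/(q-1)$.

By the triangle inequality, the contraction factor is at most

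$$\frac{2M}\pi\sqrt{\frac q{q-1}}+\frac{\sqrt{2q}}{q-1}\le\frac{2M}\pi+\frac{\sqrt{2q}+1/2}{q-1}\le\frac{2M}\pi+\frac2{\sqrt q},$$

where we used $M\le\pi/2$ and $q\ge16$. ∎

**Proof of Theorem 2.** The orbit of $x^{(0)}$ stays within $MD$ of $x^*$, so $\sigma_{n_0}(x^{(0)})\le MD$. Our choice of $q$ makes the factor in Proposition 1 at most $1-\Delta/2$. Apply the proposition conditionally in each round. Since $n_J=2$,

$$\big(\mathbb E\|F(x^{(J)})-x^{(J)}\|^2\big)^{1/2}\le2MD\,e^{-\Delta J/2}\le\varepsilon.$$

The number of forward steps is at most $\sum_{t<J}n_t\le4q^J\le4q(\pi D/\varepsilon)^p$. ∎

**Proof of Corollary 3.** For the first claim, apply Theorem 2 with $D=\mathrm{dist}(x^{(0)},\mathrm{Fix}\,F)$ and $\varepsilon=\mu D/2$. The schedule depends on these only through $D/\varepsilon=2/\mu$.

For the second, replace $\bar x$ in (2) by $y_{k'}$, where $k'$ is an independent copy of $k$. This round consists of $\min\{k,k'\}$ base steps, followed by (1) with period $|k-k'|$ and a uniform rate.

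In the proof of Proposition 1, add $k'$ as an array index, and let $P$ still average over $k$ only. Then $(I-P)Z_0=0$, and the bound on $PZ_1$ is unchanged. Since $\mathbb E\|y_k-y_{k'}\|^2\le2\,\mathbb E\|y_k-\bar x\|^2$, the only change is that $\sqrt2M$ replaces $M$ in (3). ∎

**Proof of Proposition 4.** Use the horizons $n_t=2q^{J-t}$, and consider a round with $n=qm$. Write $y_j=F^j(x)$ and $\sigma=\sigma_n(x)$. Let $b_u$ and $s_u$ be the mean and spread of $y_u,\dots,y_{u+n-1}$. The round returns $b_u$, with $u$ uniform on $\{n,\dots,n+qn-1\}$.

A squared spread is half the mean squared pairwise distance, so $s_u\le M\sigma$. Averaging the inequality $\|F^i(b_u)-y_{u+k+i}\|^2\le M^2\|b_u-y_{u+k}\|^2$ over $k<n$ gives

$$\|F^i(b_u)-b_{u+i}\|^2\le M^2s_u^2-s_{u+i}^2.$$

For $i<m$, telescoping over $u$ bounds the expectation of the right side by

$$\Big(M^2-1+\frac m{qn}\Big)M^2\sigma^2\le\frac{2M^2\sigma^2}{q^2}.$$

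Next, $\sum_{j<n/2}\|y_{j+n/2}-y_j\|^2\le2n\sigma^2$, so one of these distances is at most $2\sigma$. By stability, $\|y_{j+n}-y_j\|\le4M\sigma$ for every $j\ge n$. Hence $\|b_{u+i}-b_u\|\le4M\sigma/q$.

Together, these bounds give

$$\big(\mathbb E\,\sigma_m(b_u)^2\big)^{1/2}\le\frac{(4+\sqrt2)M}{q}\,\sigma\le\frac6q\,\sigma.$$

It suffices to take $J=\lceil\log(3D/\varepsilon)/\log(q/6)\rceil$. Each round costs at most $(q+2)n$ steps, which gives the stated total. ∎

### C.2 Games with Stable Gradient Flows

**Proof of Corollary 5.** For $Lt\le1/2$, Grönwall's inequality gives

$$\|\phi_t(y)-y+tv(y)\|\le\frac{e^{Lt}-1-Lt}{L}\|v(y)\|\le0.6\,Lt^2\|v(y)\|.\tag{4}$$

Thus $F=\phi_{1/(2L)}$ is $M$-stable and satisfies $\|v(y)\|\le3L\|F(y)-y\|$. Take the schedule of Theorem 2 for $F$, with accuracy $\varepsilon/(6L)$.

Replace each evaluation of $F$ by $s\ge n_0$ GD steps with $\eta=1/(2Ls)$. Let $x^*$ be the given zero of $v$, and let $y_j$ be the GD iterates from a point $x$. For $j\le n_0s$, telescoping (4) along the $M$-Lipschitz flow gives

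$$\|y_j-\phi_{j\eta}(x)\|\le0.6\,ML^2\eta^2\sum_{i<j}\|y_i-x^*\|\le\frac{n_0}{4s}\max_{i<j}\|y_i-x^*\|.$$

By induction, $\|y_j-x^*\|\le3\|x-x^*\|$, and the error is at most $(n_0/s)\|x-x^*\|$.

Run the exact and approximate schedules with the same random choices. For fixed $(k,\alpha)$, an exact round is $M$-Lipschitz. The distance $E_t$ between the two runs therefore satisfies $E_{t+1}\le2E_t+3^tDn_0/s$, so $E_J\le3^JDn_0/s$.

Choose $s=\lceil2\cdot3^Jn_0LD/\varepsilon\rceil$. The root-mean-square gradient norm at the output is at most $\varepsilon/2+LE_J\le\varepsilon$. Both $s$ and $n_0$ are polynomial in $LD/\varepsilon$. ∎

### C.3 The Stabilization Barrier

Fix $M>\pi/2$. We may assume $M\le2$. Choose $\delta\in(0,1/50]$ so small that

$$r_0=1-4\delta\quad\text{and}\quad M_0=\frac\pi{2r_0}+\delta\qquad\text{satisfy}\qquad\frac{M_0}{r_0(1-\delta)}\le M.\tag{5}$$

Take $w$ from Lemma B.3, and put

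$$b=\lceil\Lambda^2/\delta^4\rceil,\qquad\beta=\delta/b,\qquad m=\lceil1/\beta\rceil+1.$$

These quantities depend only on $M$.

**The basic map.** Given $N$, let $n=N+2$ and $K=nm+1$. A point of the space

$$X=(\mathbb R^{2n})^K\times\mathbb R$$

consists of a *tape* with *cells* $x_1,\dots,x_K$, together with a last coordinate $x_*$. The *shifted tape* of $x$ is $(0,x_1,\dots,x_{K-1})$. With the convention $c_{K+1}=0$, define

$$C=\{c\in X:\ c_*=0,\ \|c_{i+1}-c_i\|\le\beta\text{ for }1\le i\le K\},\qquad Ax=\frac1b\sum_{i=1}^bx_i.$$

Note that $\|A\|=b^{-1/2}$. Let $r,a,s,\Phi$ be as in Appendix B.2 for this $C$. Given $x$, put

$$y=\Phi(x),\qquad h=a(r(x))\,w(Ax).$$

Split $h=(h',h'')$, where $h'$ consists of the first $2n$ coordinates, and define

$$T_0(x)=\big(h',\,y_1,\dots,y_{K-1},\ \min\{1,\|(h'',y_K,y_*)\|\}\big).$$

For $0\le j\le n$, let $X_j$ be the coordinate subspace in which $x_*=0$, every cell lies in $\mathbb R^{2j}$, and $x_i=0$ for $i>jm$.

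**Lemma C.1.**

1. *The map $T_0$ is $M_0$-Lipschitz, and $r(T_0(x))\ge1-3\delta$ for all $x$.*
2. *Let $\varrho\in[r_0,1]$. On $\{r\ge\varrho\}$, the map $T_0$ is $\frac1\varrho$-Lipschitz and takes values in $\{r\ge1\}$. There, the tape of $T_0(x)$ is within $1-\varrho$ of the shifted tape of $x$.*
3. *For $j<n$, we have $T_0(X_j)\subseteq X_{j+1}$.*

*Proof.* The map $w\circ A$ is $\delta$-Lipschitz, and $T_0(x)$ is a nonexpansive function of $(h,y)$. Since $\|w\|=1$ and $0\le a\le1$, Lemma B.2 gives the constant $M_0$. On $\{r\ge\varrho\}$ we have $h=0$ and $\|y-x\|\le1-\varrho$. This gives the constant $1/\varrho$ and the claim about the tape.

For the distance bounds, let $z=T_0(x)$. There is nothing to prove if $r(z)\ge1$, so suppose $r(z)<1$. Then $z_*<1$. Let $c=P_Cz$, and let $c'\in C$ have tape $(c_2,\dots,c_K,0)$. Expanding the definition of $z$ gives

$$r(z)^2=\|h-c_1\|^2+\|y-c'\|^2,\qquad\text{where}\quad\|y-c'\|\ge r(y)=s(r(x)).\tag{6}$$

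If $r(x)\ge r_0$, then $s(r(x))\ge1$, which contradicts $r(z)<1$. This completes part 2.

In general, (6) gives $\|y-c'\|\le1$, so $\|x-c'\|\le2$. Hence

$$\|Ax-c_1\|\le\|A(x-c')\|+\|Ac'-c_1\|\le\frac2{\sqrt b}+b\beta\le2\delta.$$

By Lemma B.3, $|\langle c_1,w(Ax)\rangle|\le3\delta$. Keeping only the component of $h-c_1$ along $w(Ax)$ in (6), we obtain

$$r(z)\ge\sqrt{(a-\langle c_1,w(Ax)\rangle)^2+s^2}\ge\sqrt{a^2+s^2}-3\delta\ge1-3\delta.$$

For part 3, let $x\in X_j$. Then $h\in\mathbb R^{2j+2}$. If $r(x)\ge1$, then $y=x$ and the claim follows. Otherwise, let $c=P_Cx$. Its cells lie in $\mathbb R^{2j}$, because projecting them there preserves membership in $C$ and cannot increase the distance to $x$.

Also, $\|c_{jm+1}\|\le r(x)<1$. Given this cell, the norms of all later cells are minimized by moving straight to zero at speed $\beta$. By optimality, $c_i=0$ for $i\ge(j+1)m$. Since $y$ is a linear combination of $x$ and $c$, we get $T_0(x)\in X_{j+1}$. ∎

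**Proof of Theorem 6.** Use square-summable infinite tapes with cells in $\ell^2$, and omit the last coordinate. With $C,A,h,y$ defined as above, let

$$T(x)=(h,y_1,y_2,\dots).$$

Identity (6) holds with $c'=(c_2,c_3,\dots)$, so parts 1 and 2 of Lemma C.1 hold with the same proof.

The first step is $M_0$-Lipschitz and lands in $\{r\ge r_0\}$. The second is $\frac1{r_0}$-Lipschitz and lands in $\{r\ge1\}$. That set is invariant, and $T$ acts on it as the isometric shift. Hence $T$ is $M$-stable and has bounded orbits.

For any $x$, the point $z=T^2(x)$ is not in $C$, so two consecutive cells of $z$ differ by more than $\beta$. Therefore

$$M\|T(x)-x\|\ge\|T(z)-z\|>\beta.\qquad∎$$

**Proof of Theorem 7.** We return to the finite-dimensional map $T_0$. Let $d_0=\dim X$, and put

$$\zeta=\frac\beta{10K},\qquad\tau=\frac\zeta{2\sqrt{d_0}}.$$

*Step 1: Smoothing.* Let $B=\{x:\|x_i\|\le i\text{ for all }i,\ |x_*|\le1\}$. Since $\|\Phi(x)-x\|\le1$ and $\|h\|\le1$, we have $T_0(B)\subseteq B$.

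Let $\Theta$ apply the map $t\mapsto\mathrm{sign}(t)(|t|-\tau)_+$ to every coordinate. Let $\xi$ be a random vector with a $C^\infty$ density supported in $[-\tau/3,\tau/3]^{d_0}$. Define

$$x^\xi=P_B\,\Theta(x+\xi),\qquad T_1(x)=\mathbb E\,T_0(x^\xi).$$

The map $x\mapsto x^\xi$ is nonexpansive, keeps zero coordinates zero, and satisfies $\|x^\xi-P_Bx\|\le\zeta$. Consequently:

- $T_1$ is $C^\infty$ and $M_0$-Lipschitz, and it takes values in $B$;
- $\|T_1(x)-T_0(P_Bx)\|\le2\zeta$;
- $T_1(X_j)\subseteq X_{j+1}$ for $j<n$;
- $T_1(x)$ does not change if coordinates of $x$ with magnitude below $\tau/3$ are set to zero.

*Step 2: Stability.* Let $z^k=T_1^k(x)$. Since $3\zeta\le\delta$, Lemma C.1 gives

$$r(z^1)\ge r_0+\zeta,\qquad r(z^k)\ge1-2\zeta\quad\text{for }k\ge2.\tag{7}$$

It also shows that

$$\text{for }k\ge2,\text{ the tape of }z^{k+1}\text{ is within }4\zeta\text{ of the shifted tape of }z^k.\tag{8}$$

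For $k\ge K+2$, the tape of $z^k$ therefore has norm at most $4K\zeta$. The tape of $(z^k)^\xi$ then has norm at most $5K\zeta=\beta/2$, so it satisfies the constraints defining $C$. By (7), the last coordinate of $(z^k)^\xi$ has magnitude at least $r_0$.

At such a point, $T_0$ shifts the tape exactly and sets the last coordinate to $1$. So from step $K+2$ on, each step clears one more cell. It follows that $T_1^{2K+2}$ is constant, with value $e_*=(0,\dots,0,1)$.

By (7) and Lemma C.1, the first step expands distances by at most $M_0$, the second by at most $1/r_0$, and each later step by at most $1/(1-3\zeta)$. Every iterate of $T_1$ therefore has Lipschitz constant at most

$$\frac{M_0}{r_0(1-3\zeta)^{2K}}\le\frac{M_0}{r_0(1-6K\zeta)}\le M,$$

by (5) and $6K\zeta\le\delta$.

*Step 3: Hiding the coordinates.* The set $B$ lies in the ball of radius $R=2K^{3/2}$. Put

$$d=d_0+\lceil3600\,n\,d_0R^2/\tau^2\rceil.$$

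Since $K=O(N)$, $d_0=O(N^2)$ and $1/\tau=O(N^2)$, we have $d=O(N^{10})$.

Let $\Psi:\mathbb R^d\to\mathbb R^d$ be a smooth nonexpansive radial map that is the identity on the ball of radius $R$ and satisfies $\|\Psi\|\le2R$. Let $U$ be a uniformly random $d\times d_0$ matrix with orthonormal columns, and set

$$T(x)=U\,T_1(U^\top\Psi(x)).$$

Then $T^k=U\,T_1^k\,U^\top\Psi$ for $k\ge1$. So $T$ is smooth and $M$-stable, and $T^{2K+2}\equiv Ue_*$.

Consider an algorithm that makes $N$ queries to $T$ and its derivatives. Fix its random seed, and treat its output $\hat x$ as query $N+1$. Run it against a simulator that answers query $i$ using the map

$$x\mapsto U\,T_1\big(P_{X_{i-1}}U^\top\Psi(x)\big).$$

This map depends only on the columns of $U$ indexed by $X_i$. Hence the simulated query $x^{(i)}$ depends only on the columns indexed by $X_{i-1}$. Given those columns, any other column $u$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. By Chebyshev's inequality,

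$$\Pr\big[\,|\langle u,\Psi(x^{(i)})\rangle|\ge\tau/3\,\big]\le\frac{36R^2}{\tau^2(d-d_0)}.$$

By a union bound, none of these events occurs with probability at least $0.99$. In that case, the last property in Step 1 shows that the simulator agrees with $T$ on a neighborhood of every query. The real and simulated runs then coincide, and $T(\hat x)\in UX_{N+1}$.

It follows that $z=U^\top T^2(\hat x)$ lies in $X_n$, so $z_*=0$ and $z_K=0$. By (7), $z\notin C$. Hence $\|z_{i+1}-z_i\|>\beta$ for some $i<K$, and (8) gives

$$M\|T(\hat x)-\hat x\|\ge\|T_1(z)-z\|>\beta-4\zeta\ge\beta/2.\tag{9}$$

This holds with probability at least $0.99$ for every seed, and therefore for every randomized algorithm.

*Step 4: The game.* Let the players choose $x,y\in\mathbb R^d$, with costs

$$f_1(x,y)=\tfrac12\|x-T(y)\|^2,\qquad f_2(x,y)=\tfrac12\|y-x\|^2.$$

The gradient field is $v(x,y)=(x-T(y),\,y-x)$, and GD with $\eta=1$ is $F(x,y)=(T(y),x)$. Its iterates are

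$$F^{2k}(x,y)=(T^k(x),T^k(y)),\qquad F^{2k+1}(x,y)=(T^{k+1}(y),T^k(x)).$$

Thus $F$ is $M$-stable, and $v=\mathrm{id}-F$ is 3-Lipschitz. The unique Nash equilibrium is $(Ue_*,Ue_*)$, and GD reaches it within $4K+4=O(N)$ steps.

One query to $T$ at $y$ answers a query to the game at $(x,y)$. Finally, $\|v(x,y)\|\ge\|T(y)-y\|/\sqrt2$. By (9) and $M\le2$, the theorem holds with $\varepsilon_M=\beta/6$. ∎
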